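\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\DeclareMathOperator{\AGM}{AGM}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Optimal large deviations at every radius]{An estimator of the location and scale of the Cauchy distribution with optimal large deviations at every radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum likelihood estimator of the location and scale of the Cauchy distribution is known to attain Bahadur's bound in the limit of small errors.
We determine the best exponential rate for errors of a fixed size.
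In the hyperbolic distance, the optimal rate at radius $r$ is the logarithm of the arithmetic-geometric mean of $1$ and $\cosh r$, while Bahadur's bound is the logarithm of their arithmetic mean.
One estimator, with no tuning parameter, attains the optimal rate for all $r$ simultaneously.
It agrees with the maximum likelihood estimator to first order, but its rate is strictly larger at every radius, by a factor which tends to two as $r \to \infty$.
The results extend to the circular and spherical Cauchy distributions of every dimension.
They rest on a sharp inequality for weighted geometric means of Poisson kernels.
\end{abstract}

\maketitle

\section{Introduction}

The inaccuracy rate of an estimator is the exponential rate at which the probability of an error larger than a given radius tends to zero.
For consistent estimators, Bahadur's bound \cite{Bahadur1980} limits this rate by a Kullback-Leibler divergence.
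Kester-Kallenberg \cite{Kester1986} showed that the maximum likelihood estimator (MLE) attains the bound in exponential families with a convex parameter space, and that in curved families no estimator does so in general.
Much of the theory therefore concerns the limit of small radii (\cite{Fu1982, Shen2001}).
For the Cauchy distribution, Bai-Fu \cite{Bai1987} studied the location when the scale is known.
Akaoka-Okamura-Otobe \cite{Akaoka2022} studied the two parameters jointly.
They proved that the MLE and certain one-step estimators attain Bahadur's bound in the limit of small radii, asked whether the MLE attains it at a fixed radius, and conjectured the rate function of the MLE.

At a fixed radius $r$ there is a second bound, obtained by testing two parameters at distance $2r$.
For log-concave location families on the line, it is attained by a likelihood ratio estimator which depends on $r$ (Huber \cite{Huber1968}, Sievers \cite{Sievers1978}; see \cite[Lemma 5]{Hayashi2006}).
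The minimax constructions of Puhalskii-Spokoiny \cite{Puhalskii1998} and Gupta-Lee-Price-Valiant \cite{Gupta2023} likewise treat one loss or one confidence level at a time.
Compton-Valiant \cite{Compton2025} reach the two-point bound without tuning in a large class of location problems, up to logarithmic factors.

There are two obstructions to an exact result.
First, the dependence on $r$ cannot be removed in general.
Hayashi \cite{Hayashi2006} found a gap of this kind in non-regular families, and we give a smooth log-concave example in the Appendix.
Second, in dimension at least two, several parameters may fail to fit in a ball of radius $r$ although any two of them do.
The rate is then limited by their multivariate Chernoff information (Mishra-Nussbaum-Wilde \cite{Mishra2024}, Park-Lee \cite{Park2026}), and the two-point bound need not be the right one.

We show that neither obstruction lowers the rate for the Cauchy distribution.
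Following McCullagh \cite{McCullagh1996}, write the parameter as a point $\theta = \mu + \sigma i$ of the upper half-plane $\mathbb H$, with the hyperbolic distance $d$ given by
\begin{equation}\label{dist-H}
\cosh d(\theta, \gamma) = 1 + \frac{|\theta - \gamma|^2}{2 \, \textup{Im}(\theta) \, \textup{Im}(\gamma)}.
\end{equation}
This is a multiple of the Fisher-Rao distance.
The Kullback-Leibler, Hellinger and total variation losses are strictly increasing functions of it (Nielsen-Okamura \cite{Nielsen2023}), so they all lead to the same problem.
Let $\AGM$ be the arithmetic-geometric mean.
For a sample $X_1, \dots, X_n$, let
\begin{equation}\label{T-intro}
T_n := \argmin_{\tau \in \mathbb H} \, \max_{\gamma \in \mathbb H} \ \AGM\bigl(1, \cosh d(\tau, \gamma)\bigr)^{n-3} \prod_{j=1}^{n} \frac{\textup{Im}(\gamma)}{|X_j - \gamma|^2}.
\end{equation}
Our main result is that, for every $\theta$ and every $r > 0$,
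\[ \lim_{n \to \infty} -\frac{1}{n} \log P_{\theta}\bigl(d(T_n, \theta) > r\bigr) = \log \AGM(1, \cosh r). \]
This equals the two-point bound, so no estimator has a better worst-case rate, even one designed for the single radius $r$.
If $I(r)$ denotes the rate of the MLE, then
\[ I(r) < \log \AGM(1, \cosh r) < \log \frac{1 + \cosh r}{2}, \ \ r > 0, \]
where the last term is Bahadur's bound.
We know of no earlier regular model in which Bahadur's bound is out of reach and one estimator is nevertheless optimal at every radius.

The plan of the paper is the following.
Section 2 states the inequality on which the result rests.
Section 3 gives the two-point bound and the exact rate of the MLE.
Section 4 contains the main results.
Section 5 applies them to Euclidean errors for the Cauchy and circular Cauchy distributions.
All proofs for these sections are collected in Section 6.

\subsection{Framework}

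We treat the Cauchy distribution together with its analogues on spheres.
Fix $N \ge 1$.
Let $\mathbb B$ be the open unit ball of $\mathbb R^{N+1}$, and let $m$ be the uniform probability measure on its boundary $\mathbb S$.
Let $d$ be the hyperbolic distance of curvature $-1$ on $\mathbb B$.
The spherical Cauchy distribution (Kato-McCullagh \cite{Kato2020}) is
\[ P_{\theta}(dx) = p(x; \theta) \, m(dx), \ \ p(x; \theta) := \left( \frac{1 - |\theta|^2}{|x - \theta|^2} \right)^{N}, \ \ \theta \in \mathbb B. \]
For $N = 1$ this is the circular Cauchy distribution.
The map $z \mapsto (z-i)/(z+i)$, applied to the observations and to the parameter, carries the Cauchy family onto it and preserves $d$.
Thus every statement for $N = 1$ is also a statement about the Cauchy distribution on the line.

For $r \ge 0$ and $e \in \mathbb S$, let $[r, e] := \tanh(r/2) \, e$, which is the point at distance $r$ from $0$ in the direction $e$.
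Then
\begin{equation}\label{polar}
p(x; [r,e]) = \bigl(\cosh r - \langle e, x \rangle \sinh r\bigr)^{-N}.
\end{equation}
Let $U$ be a random variable with the law of $\langle e, x \rangle$ under $m$.
Its density is proportional to $(1 - u^2)^{N/2 - 1}$ on $(-1,1)$.

Each orientation-preserving M\"obius transformation $g$ of $\mathbb B$ is an isometry, acts on $\mathbb S$, and sends $P_{\theta}$ to $P_{g \theta}$.
An estimator is called {\it equivariant} if it commutes with all such $g$.
Since any geodesic can be moved to a diameter, \eqref{polar} shows that
\begin{equation}\label{Lip}
\theta \mapsto \log p(x; \theta) \textup{ is $N$-Lipschitz and concave along geodesics.}
\end{equation}

Let $X_1, X_2, \dots$ be independent with law $P_{\theta}$, and let $\ell_n(\gamma) := \sum_{j=1}^{n} \log p(X_j; \gamma)$.
For $n \ge 3$ distinct observations, $\ell_n$ has a unique maximizer, the MLE $\hat{\theta}_n$.
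We will use the following fact (\cite[Propositions 4.1--4.3]{Bolon2026}).
If the sample is drawn from a non-atomic law $Q$ on $\mathbb S$, then
\begin{equation}\label{MLE-cons}
\int x \, Q(dx) = 0 \ \ \Longrightarrow \ \ d(\hat{\theta}_n, 0) = O_P(n^{-1/2}).
\end{equation}

We write $K(Q|P)$ for the Kullback-Leibler divergence.
The letter $c$ denotes positive constants which do not depend on $n$ and may change from line to line.

\section{An inequality for geometric means of Cauchy densities}

Let
\[ C(r) := -\log \int \sqrt{p(x; \theta) \, p(x; \theta^{\prime})} \, m(dx), \ \ \textup{where } d(\theta, \theta^{\prime}) = 2r. \]
Taking $\theta = [r, e]$ and $\theta^{\prime} = [r, -e]$ gives
\begin{equation}\label{C-G}
C(r) = N \log \cosh r - \log G(\tanh r), \ \ G(t) := E\left[ (1 - t^2 U^2)^{-N/2} \right].
\end{equation}
Bahadur's bound at radius $r$ is $b(r) := K(P_0 | P_{[r,e]})$.
For $N = 1$, Gauss's formula for the complete elliptic integral and the formula of Chyzak-Nielsen \cite{Chyzak2019} give
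\begin{equation}\label{AGM}
C(r) = \log \AGM(1, \cosh r), \ \ \ b(r) = \log \frac{1 + \cosh r}{2}.
\end{equation}
In this case, Nielsen-Okamura \cite{Nielsen2023} expressed $C$ by an elliptic integral and showed that it is the Chernoff information.

\begin{Lem}\label{C-prop}
\textup{(i)} $C$ extends to a smooth even function with $C(0) = 0$ and $C^{\prime\prime} > 0$, and $C^{\prime}(r)$ increases to $N$ as $r \to \infty$. \\
\textup{(ii)} $G(t)$ increases to $+\infty$ as $t \uparrow 1$. \\
\textup{(iii)} $b(r) > C(r)$ for $r > 0$, and $(b(r) - C(r))/r^4$ has a positive finite limit as $r \to 0$.
\end{Lem}

The next theorem is the core of the paper.

\begin{Thm}[Barycentric inequality]\label{bary}
Let $\theta_1, \dots, \theta_k \in \mathbb B$, and let $\lambda_1, \dots, \lambda_k \ge 0$ have sum one.
Then
\begin{equation}\label{bary-ineq}
-\log \int \prod_{j=1}^{k} p(x; \theta_j)^{\lambda_j} \, m(dx) \ge \min_{\tau \in \mathbb B} \sum_{j=1}^{k} \lambda_j \, C\bigl(d(\tau, \theta_j)\bigr).
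\end{equation}
\end{Thm}

Equality holds for any two points with equal weights, since the minimum is then attained at their midpoint.
Hence $C$ cannot be replaced by a larger increasing convex function.
The maximum of the left-hand side over the weights is the multivariate Chernoff information of \cite{Mishra2024}.
The number of points is arbitrary, and their distances from $\tau$ may differ.
These two features deal with the two obstructions described in the Introduction.

In the proof we bound $\int e^{N \phi} \, dm$ through the integrals $\int (\phi - B)_{+} \, dm$, $B \in \mathbb R$.
This is a classical device, used for instance by Baernstein \cite{Baernstein1974} for integral means.
At each level $B$ we subtract from every logarithmic density a chord, which makes its level set symmetric.
The chords cancel at a suitable barycenter.
The weight defining that barycenter is chosen so that unequal distances can be compared by a monotone likelihood ratio argument.

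\section{The two-point bound and the maximum likelihood estimator}

For a sequence of estimators $(W_n)_n$, let
\[ e_n(W; \theta, r) := -\frac{1}{n} \log P_{\theta}\bigl(d(W_n, \theta) > r\bigr). \]
The following is the usual two-point bound, in the form we need.
Compare \cite{Sievers1978, Hayashi2006}.

\begin{Prop}\label{two-point}
Let $(W_n)_n$ be any sequence of estimators, and let $r > 0$. \\
\textup{(i)} For every $n$,
\[ \sup_{\theta} P_{\theta}\bigl(d(W_n, \theta) > r\bigr) \ge \frac{3}{8} \exp\left(-n C(r) - 2 N r \sqrt{n}\right). \]
\textup{(ii)} If $\liminf_n e_n(W; \theta, r) \ge C(r)$ for every $\theta$, then $\lim_n e_n(W; \theta, r) = C(r)$ for every $\theta$.
\end{Prop}

By (ii) and Lemma \ref{C-prop} (iii), no estimator attains $b(r)$ at all $\theta$.
The MLE does not attain $C(r)$ either.
Let
\begin{equation}\label{def-I}
I(r) := -\log \min_{\lambda \in \mathbb R} E\left[ e^{-\lambda U} (\cosh r - U \sinh r)^{-N} \right].
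\end{equation}

\begin{Thm}[Inaccuracy rate of the MLE]\label{MLE}
For every $\theta$ and every $r > 0$,
\[ \lim_{n \to \infty} e_n(\hat{\theta}; \theta, r) = I(r) < C(r). \]
The function $I$ is continuous and strictly increasing.
Moreover $C(r) - I(r) = O(r^6)$ as $r \to 0$, and $I(r)/C(r) \to 1/2$ as $r \to \infty$.
\end{Thm}

Formula \eqref{def-I} has the form of the rate of an M-estimator in Arcones \cite{Arcones2006}.
The loss of the MLE is invisible up to the order $r^4$, in agreement with the second-order efficiency found by Fu \cite{Fu1982} in location families.
For large errors, however, the MLE needs nearly twice as many observations as an estimator with rate $C(r)$.

\section{An estimator which is optimal at every radius}

For $n \ge 4$ and distinct observations, let
\begin{equation}\label{def-T}
\Lambda_n(\tau) := \max_{\gamma \in \mathbb B} \Bigl\{ \ell_n(\gamma) + (n-3) \, C\bigl(d(\tau, \gamma)\bigr) \Bigr\}, \ \ \ T_n := \argmin_{\tau \in \mathbb B} \Lambda_n(\tau).
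\end{equation}
By \eqref{AGM}, this is \eqref{T-intro} when $N = 1$.
Minimizing the largest product of a loss and a power of the likelihood is the general recipe of \cite{Puhalskii1998}.
Here the loss is built from the two-point bound itself.
We use $n-3$ because the maximum would be infinite with the factor $n$.

\begin{Lem}\label{T-exist}
The maximum in \eqref{def-T} is attained, and $\Lambda_n$ is strictly convex along geodesics.
The estimator $T_n$ exists, is unique and is equivariant.
Moreover, there are points $\theta_1, \dots, \theta_{N+2}$, each attaining the maximum in $\Lambda_n(T_n)$, and a probability vector $(\lambda_j)_j$, such that $T_n$ minimizes $\tau \mapsto \sum_j \lambda_j C(d(\tau, \theta_j))$.
\end{Lem}

We now state our main theorem.

\begin{Thm}[Optimality at every radius]\label{main}
For every $r > 0$ there is a constant $c = c(N, r)$ such that, for all $\theta \in \mathbb B$ and $n \ge 4$,
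\begin{equation}\label{main-bound}
P_{\theta}\bigl(d(T_n, \theta) > r\bigr) \le c \, n^{(N+1)(N+3)} e^{-n C(r)}.
\end{equation}
Consequently, $\lim_{n \to \infty} e_n(T; \theta, r) = C(r)$ for every $\theta$ and every $r > 0$.
\end{Thm}

Together with Section 3, this shows that $(T_n)_n$ has the following properties at each radius.
\begin{itemize}
\item Its rate is minimax among all estimators.
\item Its rate is admissible: an estimator with a larger rate at one parameter has a smaller rate at another.
\item Its rate is the largest at every $\theta$ among estimators which commute with a transitive group of M\"obius transformations, since their error probabilities do not depend on $\theta$.
For the Cauchy distribution, this covers all estimators which commute with changes of location and scale.
\item Its error probability is exponentially smaller than that of the MLE at every $\theta$.
\end{itemize}

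Nothing is lost on the scale of the central limit theorem.

\begin{Thm}[First-order equivalence with the MLE]\label{first-order}
For every $\theta$, we have $d(T_n, \hat{\theta}_n) = O_P(n^{-3/4})$ under $P_{\theta}$.
In particular, $\sqrt{n}(T_n - \theta)$ has the same normal limit as $\sqrt{n}(\hat{\theta}_n - \theta)$.
\end{Thm}

By rotational symmetry, the radial rates determine all large deviations.

\begin{Cor}\label{LDP}
Under $P_{\theta}$, the sequences $(T_n)_n$ and $(\hat{\theta}_n)_n$ satisfy the large deviation principle on $\mathbb B$ with the good rate functions $C(d(\cdot, \theta))$ and $I(d(\cdot, \theta))$, respectively.
\end{Cor}

\begin{Rem}
For $N = 1$, $I(d(\gamma, \theta))$ is the function $I_{\theta}(\gamma)$ of \cite[Section 3]{Akaoka2022}.
Indeed, by symmetry and convexity, the infimum over two variables in that definition reduces to \eqref{def-I}.
Thus the rate function conjectured there is correct.
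On the other hand, the identity $I_{\theta}(\gamma) = K(P_{\gamma}|P_{\theta})$, which \cite{Akaoka2022} derives from a conjecture in \cite{McCullagh1996}, fails whenever $\gamma \ne \theta$.
\end{Rem}

\section{Euclidean errors for the Cauchy and circular Cauchy distributions}

Let $N = 1$.
Here we measure the error by the Euclidean distance, as in \cite{Akaoka2022}.
For the Cauchy distribution with $\theta = \mu + \sigma i \in \mathbb H$, and for $\epsilon > 0$, let
\[ \kappa := 1 + \frac{\epsilon^2}{2 \sigma (\sigma + \epsilon)}. \]
For the circular Cauchy distribution with $|\theta| < 1$, and for $0 < \epsilon < 1 + |\theta|$, let
\[ \kappa := 1 + \frac{2 \epsilon^2}{(1 - |\theta|^2)\left(1 - (|\theta| - \epsilon)^2\right)}. \]

\begin{Thm}\label{Euclid}
In both cases,
\[ \lim_{n \to \infty} -\frac{1}{n} \log P_{\theta}\bigl(|T_n - \theta| > \epsilon\bigr) = \log \AGM(1, \kappa). \]
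The corresponding limit for the MLE exists and is strictly smaller.
The corresponding upper limit for any equivariant sequence of estimators is at most $\log \AGM(1, \kappa)$.
\end{Thm}

Bahadur's bound for these errors is $\log((1+\kappa)/2)$.
By Lemma \ref{C-prop} (iii), $(T_n)_n$ is therefore Bahadur efficient in the sense of \cite{Akaoka2022}.
The Euclidean distance is not M\"obius invariant, and for it we claim optimality only among M\"obius equivariant estimators.

\section{Proofs}

\subsection{Proofs of the statements in Section 2}

\begin{proof}[Proof of Lemma \ref{C-prop}]
(i) Let $\varphi(s) := E[(\cosh s - U \sinh s)^{-N/2}]$.
This function is smooth and even, and $C(r) = -\log \varphi(2r)$.
By \eqref{Lip}, $|C^{\prime}| \le N$.
As a function of $\theta$, the Poisson kernel $p$ is harmonic for the hyperbolic Laplacian, and $|\nabla \log p| = N$.
Hence $\Delta \sqrt{p} = -(N^2/4) \sqrt{p}$.
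Integrating over $x$, we obtain
\[ \varphi^{\prime\prime} + N \coth(s) \, \varphi^{\prime} + \frac{N^2}{4} \varphi = 0. \]
For $y := C^{\prime}/N$ this reads
\begin{equation}\label{Riccati}
y^{\prime} = N \left(1 + y^2 - 2 y \coth(2r)\right).
\end{equation}
Since $y(0) = 0$, letting $r \to 0$ gives $y^{\prime}(0) = N/(N+1) > 0$.
At a first zero $r_0 > 0$ of $y^{\prime}$ we would have $y^{\prime\prime}(r_0) = 4 N y(r_0)/\sinh^2(2r_0) > 0$, which is impossible.
Thus $y$ increases to a finite limit, and by \eqref{Riccati} the limit is $1$.

(ii) This follows from monotone convergence, since $E[(1-U^2)^{-N/2}] = +\infty$.

(iii) Let $\xi := -\frac{N}{2} \log(1 - U^2 \tanh^2 r)$.
By \eqref{polar} and the symmetry of $U$, we have $b(r) = N \log \cosh r - E[\xi]$.
Hence $b(r) - C(r) = \log E[e^{\xi}] - E[\xi]$.
This is positive by Jensen's inequality, and is asymptotic to $N^2 \Var(U^2) \, r^4/8$ as $r \to 0$.
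\end{proof}

We prepare four lemmas for Theorem \ref{bary}.
For $|z| < 1$, split $-\log(1-z)$ into its even and odd parts:
\begin{equation}\label{even-odd}
-\log(1-z) = a(z) + z \, \omega(z), \ \ a(z) := -\frac{1}{2} \log(1 - z^2), \ \ \omega(z) := \frac{\artanh z}{z},
\end{equation}
where $\omega(0) = 1$.
Both $a$ and $\log \omega$ increase from $0$ to $+\infty$ on $[0,1)$.
We can therefore define an increasing bijection $\beta$ of $\mathbb R$ by
\[ \beta(\log \omega(z)) := a(z) \ \ (0 \le z < 1), \ \ \ \ \beta(s) := \frac{3s}{2} \ \ (s \le 0). \]
Let $f(s) := e^{N \beta(s)}$.

\begin{Lem}\label{beta}
The function $\beta$ is $C^1$, and $\beta^{\prime} \ge 3/2$.
On $(0, \infty)$ we have $(\log \beta^{\prime})^{\prime} \le 1$.
The function $\log f^{\prime}$ is convex on $\mathbb R$.
\end{Lem}

\begin{proof}
Regard $\omega$ as a function of $a \in [0, \infty)$, and denote derivatives in $a$ by dots.
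With $y := z^2 = 1 - e^{-2a}$, we have $\dot{y} = 2(1-y)$ and $\omega = \sum_{k \ge 0} y^k/(2k+1)$.
Hence
\[ \dot{\omega} = \sum_{k \ge 0} \frac{2 y^k}{(2k+1)(2k+3)} \]
and
\[ \ddot{\omega} = 2(1-y) \sum_{k \ge 1} \alpha_k y^{k-1} = 2 \alpha_1 - 2 \sum_{k \ge 1} (\alpha_k - \alpha_{k+1}) y^k, \ \ \alpha_k := \frac{2k}{(2k+1)(2k+3)}. \]
The sequence $(\alpha_k)_{k \ge 1}$ is decreasing.
Thus $\ddot{\omega}/\dot{\omega}$ is positive and decreasing, with the value $2/5$ at $a = 0$.

Let $s = \log \omega(z) > 0$ and write $z = \tanh(w/2)$.
Then $a = \log \cosh(w/2)$ and $\omega = (w/2) \coth(w/2)$, so
\[ \beta^{\prime}(s) = \frac{\omega}{\dot{\omega}} = \frac{w (\cosh w - 1)}{2 (\sinh w - w)}. \]
Therefore $2 \beta^{\prime}(s)$ is the mean of the distribution on $\{3, 5, 7, \dots\}$ with weights proportional to $w^j/j!$.
The derivative of this mean in $\log w$ is the variance.
Hence $\beta^{\prime}$ increases on $(0, \infty)$ from the value $3/2$, which gives the first statement.

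For $s > 0$ we also obtain
\[ (\log \beta^{\prime})^{\prime} = 1 - \beta^{\prime} \, \frac{\ddot{\omega}}{\dot{\omega}} \le 1, \ \ \ \ (\log f^{\prime})^{\prime} = 1 + \beta^{\prime} \left(N - \frac{\ddot{\omega}}{\dot{\omega}}\right). \]
Both factors in the last product are positive and increasing.
So $(\log f^{\prime})^{\prime}$ increases on $(0, \infty)$ from $3N/2 + 2/5$, and it equals $3N/2$ on $(-\infty, 0)$.
Since $\log f^{\prime}$ is continuous, it is convex.
\end{proof}

For $0 \le t < 1$ and $s \in \mathbb R$, let
\[ S(t, s) := E\left[ \bigl(a(tU) - \beta(s)\bigr)_{+} \right]. \]

\begin{Lem}\label{chord}
$E\left[ \bigl(-\log(1 - tU) - e^s t U - \beta(s)\bigr)_{+} \right] = S(t, s)$.
\end{Lem}

\begin{proof}
The function $\psi(z) := -\log(1-z) - e^s z - \beta(s)$ is strictly convex on $(-1, 1)$, and its even part is $a(z) - \beta(s)$.

If $s > 0$, write $e^s = \omega(z_0)$ with $z_0 > 0$.
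By \eqref{even-odd}, $\psi(\pm z_0) = 0$.
So $\psi$ and its even part are both positive exactly on $\{|z| > z_0\}$.
If $s \le 0$, the inequality $\log(e^s(1-z)) \le e^s(1-z) - 1$ gives $\psi \ge 1 - e^s - s/2 \ge 0$.
The even part is then also nonnegative.

In both cases, the two positive parts are obtained by restricting to the same symmetric set.
The odd part of $\psi(tU)$ has expectation zero on that set.
\end{proof}

Since $U$ has no atoms, $S$ is $C^1$ on $(0,1) \times \mathbb R$, and
\begin{equation}\label{S-der}
\partial_t S = \frac{1}{t} E\left[ \frac{t^2 U^2}{1 - t^2 U^2} ; \ a(tU) > \beta(s) \right], \ \ \ -\partial_s S = \beta^{\prime}(s) \, P\bigl(a(tU) > \beta(s)\bigr).
\end{equation}
The function $S$ and these derivatives vanish for $s \ge \log \omega(t)$.
As $s \to -\infty$, they grow at most linearly, locally uniformly in $t$, while $f$ and $f^{\prime}$ decay exponentially.
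This justifies the differentiations under the integral sign and the integrations by parts below.

\begin{Lem}\label{crossing}
For $0 < t < 1$, the ratio $\partial_t S / (-\partial_s S)$ is nondecreasing in $s$ on $(-\infty, \log \omega(t))$.
\end{Lem}

\begin{proof}
The ratio is continuous, and is constant for $s \le 0$.
Let $0 < s < \log \omega(t)$.
Let $F$ be the distribution function of $Y := 1 - U^2$, and let
\[ A(y) := 1 - t^2 + t^2 y, \ \ \ h(y) := \frac{1}{A(y)} - 1. \]
Define $y = y(s) \in (0,1)$ by $A(y) = e^{-2\beta(s)}$.
The event in \eqref{S-der} is $\{Y < y\}$, so the ratio equals $M/(t \beta^{\prime}(s))$, where $M := E[h(Y) \mid Y < y]$.
By Lemma \ref{beta}, it suffices to show that $d \log M/ds \ge 1$.

Let $\bar{y} := E[Y \mid Y < y]$, so that $y - \bar{y} = F(y)^{-1} \int_0^y F$.
Since $h$ is convex, $M \ge h(\bar{y})$.
Hence
\[ 1 - \frac{h(y)}{M} \ge 1 - \frac{h(y)}{h(\bar{y})} = \frac{y - \bar{y}}{A(y) (1 - \bar{y})} \ge \frac{y - \bar{y}}{A(y)}, \]
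and therefore
\begin{equation}\label{logM}
-\frac{d \log M}{dy} = \frac{F^{\prime}(y)}{F(y)} \left(1 - \frac{h(y)}{M}\right) \ge \frac{F^{\prime}(y)}{A(y) F(y)^2} \int_0^y F.
\end{equation}

The density $F^{\prime}$ is proportional to $y^{N/2-1} (1-y)^{-1/2}$.
So $F^2$ is $y^N$ times a power series with nonnegative coefficients, and $F F^{\prime}$ is nondecreasing.
It follows that
\[ \frac{F(y)^3}{3} = \int_0^y (F F^{\prime}) \, F \le F(y) F^{\prime}(y) \int_0^y F. \]
Thus the right-hand side of \eqref{logM} is at least $1/(3A(y))$.
Finally, $-dy/ds = 2 \beta^{\prime}(s) A(y)/t^2 \ge 3 A(y)$ by Lemma \ref{beta}.
Multiplying the two bounds gives $d \log M/ds \ge 1$.
\end{proof}

We will use the identity
\begin{equation}\label{layer}
e^{Ny} = N^2 \int_{\mathbb R} (y - B)_{+} \, e^{NB} \, dB, \ \ y \in \mathbb R.
\end{equation}
With $y = a(tU)$ and $B = \beta(s)$, it gives
\begin{equation}\label{G-S}
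G(t) = N \int_{\mathbb R} S(t, s) f^{\prime}(s) \, ds.
\end{equation}
Define $v : [0,1) \to [0, \infty)$ by $v(0) = 0$ and
\begin{equation}\label{def-v}
v^{\prime}(t) := \frac{\int_{\mathbb R} \partial_t S(t,s) f^{\prime}(s) \, ds}{\int_{\mathbb R} (-\partial_s S(t,s)) f^{\prime}(s) \, ds}, \ \ 0 < t < 1.
\end{equation}
The numerator is $G^{\prime}(t)/N$, and the range $s < 0$ alone contributes $3/2$ to the denominator.
So $v$ is well defined, continuous and increasing.

\begin{Lem}\label{compare}
For all $t, t_0 \in [0,1)$,
\[ N \int_{\mathbb R} S\bigl(t, s + v(t)\bigr) \, f^{\prime}\bigl(s + v(t_0)\bigr) \, ds \le G(t_0). \]
\end{Lem}

\begin{proof}
Fix $t_0$ and denote the left-hand side by $H(t)$.
It is continuous on $[0,1)$, and $H(t_0) = G(t_0)$ by \eqref{G-S}.
For $0 < t < 1$, let
\[ \chi(s) := \partial_t S(t,s) + v^{\prime}(t) \, \partial_s S(t,s), \ \ \ R(s) := \frac{f^{\prime}(s + v(t_0) - v(t))}{f^{\prime}(s)}. \]
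Differentiating and then shifting $s$, we find $H^{\prime}(t) = N \int \chi R f^{\prime} \, ds$.
By \eqref{def-v}, $\int \chi f^{\prime} \, ds = 0$.
By this and Lemma \ref{crossing}, there is $s_0 \in \mathbb R$ such that $\chi \le 0$ on $(-\infty, s_0)$ and $\chi \ge 0$ on $(s_0, \infty)$.
We can then write
\[ H^{\prime}(t) = N \int_{\mathbb R} \chi(s) \bigl(R(s) - R(s_0)\bigr) f^{\prime}(s) \, ds. \]
Since $\log f^{\prime}$ is convex, $R$ is nondecreasing if $t < t_0$ and nonincreasing if $t > t_0$.
Hence $H^{\prime}(t) \ge 0$ for $t < t_0$ and $H^{\prime}(t) \le 0$ for $t > t_0$.
So $H$ is largest at $t_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bary}]
Let $\Gamma(r) := \int_0^r e^{v(\tanh u)} \tanh u \, du$.
The function $\tau \mapsto \sum_j \lambda_j \Gamma(d(\tau, \theta_j))$ is $C^1$ and tends to $+\infty$ at the boundary, so it has a minimizer.
Both sides of \eqref{bary-ineq} are M\"obius invariant, and we may assume that this minimizer is $0$.
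Write $\theta_j = [r_j, e_j]$, $t_j := \tanh r_j$ and $v_j := v(t_j)$.
The gradient vanishes at $0$, that is,
\begin{equation}\label{balance}
\sum_{j} \lambda_j e^{v_j} t_j e_j = 0.
\end{equation}

Let
\[ \phi(x) := -\sum_j \lambda_j \log\bigl(1 - t_j \langle e_j, x \rangle\bigr), \ \ \ \Pi := \prod_j G(t_j)^{\lambda_j}. \]
We will show that $\int e^{N\phi} \, dm \le \Pi$.
By \eqref{polar} and \eqref{C-G}, this says that the left-hand side of \eqref{bary-ineq} is at least $\sum_j \lambda_j C(r_j)$, which suffices.

Let
\[ B(s) := \sum_j \lambda_j \beta(s + v_j), \ \ \ \overline{S}(s) := \sum_j \lambda_j S(t_j, s + v_j). \]
By \eqref{balance}, for every $s$ and $x$,
\[ \phi(x) - B(s) = \sum_j \lambda_j \Bigl( -\log\bigl(1 - t_j \langle e_j, x \rangle\bigr) - e^{s + v_j} t_j \langle e_j, x \rangle - \beta(s + v_j) \Bigr). \]
The convexity of the positive part and Lemma \ref{chord} give $\int (\phi - B(s))_{+} \, dm \le \overline{S}(s)$.
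Since $B$ is an increasing $C^1$ bijection of $\mathbb R$, \eqref{layer} and an integration by parts yield
\[ \int e^{N\phi} \, dm \le N \int_{\mathbb R} \overline{S} \, \bigl(e^{NB}\bigr)^{\prime} \, ds = N \int_{\mathbb R} \bigl(-\overline{S}^{\prime}\bigr) \, e^{NB} \, ds. \]
Here $\overline{S}$ is locally Lipschitz and nonincreasing.
By the inequality of arithmetic and geometric means,
\[ e^{NB(s)} = \prod_l f(s + v_l)^{\lambda_l} \le \Pi \sum_l \lambda_l \frac{f(s + v_l)}{G(t_l)}. \]
We insert this bound, integrate by parts again, and apply Lemma \ref{compare}:
\[ \int e^{N\phi} \, dm \le \Pi \sum_{j, l} \frac{\lambda_j \lambda_l}{G(t_l)} \, N \int_{\mathbb R} S(t_j, s + v_j) f^{\prime}(s + v_l) \, ds \le \Pi. \qedhere \]
\end{proof}

\subsection{Proofs of the statements in Section 3}

We recall the standard change of measure.
If $K(Q|P) < +\infty$, the law of large numbers for $\log(dQ/dP)$ shows that, for any events $A_n$ and any $\eta > 0$,
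\begin{equation}\label{change}
P^{\otimes n}(A_n) \ge e^{-n (K(Q|P) + \eta)} \left( Q^{\otimes n}(A_n) - o(1) \right).
\end{equation}

Fix $e \in \mathbb S$.
For $r > 0$ and $t = \tanh r$, let
\[ Q_r(dx) := \frac{(1 - t^2 \langle e, x \rangle^2)^{-N/2}}{G(t)} \, m(dx), \ \ \ L_r(x) := N \artanh\bigl(t \langle e, x \rangle\bigr). \]
The probability measure $Q_r$ is even, $L_r$ is odd, and $|L_r| \le Nr$.
By \eqref{polar} and \eqref{C-G},
\begin{equation}\label{tilt}
P_{[r, \pm e]} = e^{-C(r) \pm L_r} \, Q_r, \ \ \ K(Q_r | P_{[r, \pm e]}) = C(r).
\end{equation}

\begin{proof}[Proof of Proposition \ref{two-point}]
(i) Let $r^{\prime} > r$ and $\theta_{\pm} := [r^{\prime}, \pm e]$.
The two events $\{d(W_n, \theta_{\pm}) > r\}$ cover the sample space.
By Chebyshev's inequality, $|\sum_j L_{r^{\prime}}(X_j)| \le 2 N r^{\prime} \sqrt{n}$ with $Q_{r^{\prime}}^{\otimes n}$-probability at least $3/4$.
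By \eqref{tilt},
\[ \sum_{\pm} P_{\theta_{\pm}}\bigl(d(W_n, \theta_{\pm}) > r\bigr) \ge \frac{3}{4} \exp\left(-n C(r^{\prime}) - 2 N r^{\prime} \sqrt{n}\right). \]
Let $r^{\prime} \downarrow r$.

(ii) We may assume that $\theta = [r, e]$.
Let $0 < \delta < 1$ and $Q := (1 - \delta) Q_r + \delta P_{[r, -e]}$.
By convexity, $K(Q | P_{[r,-e]}) \le (1 - \delta) C(r)$.
Hence $K(Q | P_{\theta^{\prime}}) < C(r)$ for some $\theta^{\prime} = [r^{\prime}, -e]$ with $r^{\prime} > r$.

Let $A_n := \{d(W_n, \theta) > r\}$.
Its complement is contained in $\{d(W_n, \theta^{\prime}) > r\}$.
The hypothesis at $\theta^{\prime}$ and \eqref{change} give $Q^{\otimes n}(A_n^c) \to 0$.
Applying \eqref{change} to $P_{\theta}$, we obtain
\[ \limsup_{n \to \infty} e_n(W; \theta, r) \le K(Q | P_{\theta}) \le (1 - \delta) C(r) + \delta \, b(2r). \]
Let $\delta \downarrow 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MLE}]
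The expectation in \eqref{def-I} is strictly convex in $\lambda$, tends to $+\infty$ as $|\lambda| \to \infty$, and has a negative derivative at $0$.
So it has a unique minimizer $\lambda_r$, and $\lambda_r > 0$.
Let
\[ \widetilde{Q}_r(dx) := e^{I(r) - \lambda_r \langle e, x \rangle} P_{[r,e]}(dx). \]
By the first-order condition and the symmetry about $e$, this probability measure has mean zero, and $K(\widetilde{Q}_r | P_{[r,e]}) = I(r)$.

By \eqref{Lip}, $I$ is $N$-Lipschitz.
By \eqref{polar}, $s \mapsto K(\widetilde{Q}_r | P_{[s,e]})$ is strictly convex with derivative zero at $s = 0$.
It is at least $I(s)$, by Jensen's inequality and because $\widetilde{Q}_r$ has mean zero.
Hence $I(s) < I(r)$ for $0 \le s < r$.

Let $r^{\prime} > r$.
By equivariance we may take $\theta = [r^{\prime}, e]$.
By \eqref{MLE-cons}, the event $\{d(\hat{\theta}_n, \theta) > r\}$ has probability tending to one under $\widetilde{Q}_{r^{\prime}}$.
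Using \eqref{change} and letting $r^{\prime} \downarrow r$, we get $\limsup_n e_n(\hat{\theta}; \theta, r) \le I(r)$.

Conversely, suppose that $d(\hat{\theta}_n, \theta) > r$.
By concavity, the outward radial derivative of $\ell_n$ is nonnegative at some point of the sphere $\{\tau : d(\tau, \theta) = r\}$.
This derivative is $cn$-Lipschitz in $\tau$.
So it is at least $-c$ at some point of a fixed $1/n$-net of the sphere with at most $c n^N$ points.
For one net point $\tau$, move $\tau$ to $0$ and $\theta$ to $[r, e]$.
By \eqref{polar}, the derivative becomes $-N \sum_j \langle e, X_j \rangle$.
Markov's inequality for $\exp(-\lambda_r \sum_j \langle e, X_j \rangle)$ and a union bound give
\[ P_{\theta}\bigl(d(\hat{\theta}_n, \theta) > r\bigr) \le c \, n^N e^{-n I(r)}. \]
This proves the formula for the limit.

By \eqref{tilt} and the symmetry of $Q_r$,
\[ C(r) - I(r) = \log \min_{\lambda} \int \cosh\bigl(L_r(x) - \lambda \langle e, x \rangle\bigr) \, Q_r(dx). \]
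This is positive because $L_r$ is not linear.
The choice $\lambda = N \tanh r$ shows that it is $O(r^6)$.

It remains to consider large $r$.
Since $e^{-rU} \le \cosh r - U \sinh r$, the choice $\lambda = Nr/2$ in \eqref{def-I} gives $I(r) \ge C(r/2)$.
On the other hand, for $0 < \eta < 1$,
\[ e^{-I(r)} \ge e^{-\lambda_r} \ \ \textup{ and } \ \ e^{-I(r)} \ge e^{(1 - \eta) \lambda_r - Nr} P(U < -1 + \eta). \]
Eliminating $\lambda_r$, we obtain $(2 - \eta) I(r) \le Nr - \log P(U < -1 + \eta)$.
Since $C(r)/r \to N$, these bounds give $I(r)/C(r) \to 1/2$.
\end{proof}

\subsection{Proofs of the statements in Section 4}

\begin{proof}[Proof of Lemma \ref{T-exist}]
Let $\delta$ be the smallest Euclidean distance between two observations.
For each $\gamma \in \mathbb B$, at most one observation satisfies $|X_j - \gamma| < \delta/2$.
We always have $\log p(X_j; \gamma) \le N d(0, \gamma)$ and $1 - |\gamma|^2 \le 4 e^{-d(0,\gamma)}$.
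So, for a fixed sample, $\ell_n(\gamma) + (n-2) N d(0, \gamma)$ is bounded above.
Since $C(s) \le Ns$, the expression in braces in \eqref{def-T} tends to $-\infty$ as $d(0, \gamma) \to \infty$, locally uniformly in $\tau$.
Thus, locally in $\tau$, the maximum is attained in a fixed compact set.

The function $\tau \mapsto C(d(\tau, \gamma))$ is smooth.
At distance $s$ from $\gamma$, its Hessian has the eigenvalues $C^{\prime\prime}(s)$ and $C^{\prime}(s) \coth s$, which are positive by Lemma \ref{C-prop}.
Hence $\Lambda_n$ is strictly convex.
Since $\ell_n(0) = 0$,
\begin{equation}\label{Lambda-lower}
\Lambda_n(\tau) \ge (n-3) \, C(d(\tau, 0)) \ge 0.
\end{equation}
So there is a unique minimizer.
It depends continuously on the sample, because the bounds above are locally uniform in the sample.
It is equivariant, because a M\"obius transformation of both the sample and the parameter changes $\ell_n$ only by an additive constant.

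Consider the gradients at $T_n$ of the functions $C(d(\cdot, \gamma))$, where $\gamma$ ranges over the compact set of maximizers in $\Lambda_n(T_n)$.
Their convex hull contains $0$.
Otherwise some direction would have a uniformly negative inner product with all of them, and $\Lambda_n$ would decrease in that direction by Danskin's formula for the directional derivative of a maximum.
By Carath\'eodory's theorem, $0$ is a convex combination of $N+2$ of these gradients.
Then $T_n$ is a critical point of the corresponding convex function $\sum_j \lambda_j C(d(\cdot, \theta_j))$, and so minimizes it.
\end{proof}

By equivariance, we may take $\theta = 0$ in the proofs of Theorems \ref{main} and \ref{first-order}.
The observations are then uniform on $\mathbb S$.
Let
\[ \Phi_n(\gamma) := \ell_n(\gamma) + (n-3) \, C(d(0, \gamma)). \]
This function is $2Nn$-Lipschitz and vanishes at $0$.
Since $C$ is $N$-Lipschitz, \eqref{Lambda-lower} shows that
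\begin{equation}\label{active}
\Phi_n(\gamma) \ge -n N d(0, \tau) \ \ \textup{ whenever $\gamma$ attains the maximum in } \Lambda_n(\tau).
\end{equation}
The next lemma confines such points to a compact set.

\begin{Lem}\label{localize}
For every $A > 0$ there are $D > 0$ and $c > 0$ such that, for all $n \ge 4$,
\[ P_0\bigl( \Phi_n(\gamma) \ge -An \textup{ for some $\gamma$ with } d(0, \gamma) \ge D \bigr) \le c \, n^{N+1} e^{-An}. \]
\end{Lem}

\begin{proof}
For $\gamma = [s, e]$ and $t = \tanh s$, \eqref{polar} and \eqref{C-G} give
\[ e^{\Phi_n(\gamma)} = e^{-3C(s)} \prod_{j=1}^{n} \frac{(1 - t \langle e, X_j \rangle)^{-N}}{G(t)}. \]
We have $1 - tU \ge (1-U)/2$.
The constant $c_0 := E[((1-U)/2)^{-2N/5}]$ is finite, because $2N/5 < N/2$.
Hence, for $s \ge D$,
\[ E\left[ e^{2\Phi_n(\gamma)/5} \right] \le e^{-6C(s)/5} \left( c_0 \, G(\tanh D)^{-2/5} \right)^n. \]

Take a maximal $1/n$-separated subset of $\{\gamma : d(0, \gamma) \ge D\}$.
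By comparing volumes, at most $c \, n^{N+1} e^{Nk}$ of its points lie within distance $k$ of $0$.
Since $C(s)/s \to N$, the sum of $e^{-6C(d(0,\gamma))/5}$ over this subset is at most $c \, n^{N+1}$.
On the event in the lemma, $\Phi_n \ge -An - 2N$ at one of its points.
By Markov's inequality, the probability of the event is at most
\[ c \, n^{N+1} \left( c_0 \, e^{2A/5} \, G(\tanh D)^{-2/5} \right)^n. \]
By Lemma \ref{C-prop} (ii), the quantity in parentheses is at most $e^{-A}$ for large $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{localize} with $A = C(r)$, and let $D_1$ be the resulting radius.
Outside the exceptional event, $\max \Phi_n \le 2 N n D_1$.
By \eqref{Lambda-lower},
\[ (n-3) \, C(d(T_n, 0)) \le \Lambda_n(T_n) \le \Lambda_n(0) \le 2 N n D_1. \]
Since $n \le 4(n-3)$, it follows that $d(T_n, 0) \le R := C^{-1}(8 N D_1)$.
Apply the lemma again with $A = \max\{C(r), NR\}$, and let $D_2$ be the resulting radius.
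By \eqref{active}, outside the two exceptional events, the points $\theta_j$ of Lemma \ref{T-exist} satisfy $d(0, \theta_j) \le D_2$.
The two events have total probability at most $c \, n^{N+1} e^{-nC(r)}$.

Let $\mathcal K$ be the set of all $\zeta = (\theta_j, \lambda_j)_{j \le N+2}$ such that $d(0, \theta_j) \le D_2$ and $(\lambda_j)_j$ is a probability vector.
It is compact and has dimension $(N+1)(N+3)$.
For $\zeta \in \mathcal K$, let
\[ V(\zeta) := \min_{\tau} \sum_j \lambda_j C(d(\tau, \theta_j)), \ \ \ \Psi_n(\zeta) := \sum_j \lambda_j \ell_n(\theta_j) + n V(\zeta). \]
For each fixed $\zeta$, independence and Theorem \ref{bary} give
\begin{equation}\label{key}
E\left[ e^{\Psi_n(\zeta)} \right] = \left( e^{V(\zeta)} \int \prod_j p(x; \theta_j)^{\lambda_j} \, m(dx) \right)^n \le 1.
\end{equation}

Suppose that $d(T_n, 0) > r$ and that neither exceptional event occurs.
Let $\zeta \in \mathcal K$ be given by Lemma \ref{T-exist}.
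Each $\theta_j$ attains the maximum in $\Lambda_n(T_n)$, and $T_n$ attains the minimum in $V(\zeta)$.
Hence, by \eqref{Lambda-lower},
\[ \Psi_n(\zeta) \ge \sum_j \lambda_j \Bigl( \ell_n(\theta_j) + (n-3) \, C(d(T_n, \theta_j)) \Bigr) = \Lambda_n(T_n) \ge (n-3) \, C(r). \]
The minimum in $V$ is attained in the convex ball $\{d(0, \cdot) \le D_2\}$, so $\Psi_n$ is $cn$-Lipschitz on $\mathcal K$ with a deterministic constant $c$.
Thus $\Psi_n \ge n C(r) - c$ at some point of a fixed $1/n$-net of $\mathcal K$ with at most $c \, n^{(N+1)(N+3)}$ points.
Now \eqref{key}, Markov's inequality and a union bound give \eqref{main-bound}.
The limit follows from Proposition \ref{two-point} (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{first-order}]
By \eqref{MLE-cons}, $d(\hat{\theta}_n, 0) = O_P(n^{-1/2})$.
By \eqref{active} and Lemma \ref{localize} with $A = N$, there is $D \ge 2$ such that, with probability tending to one, $d(\hat{\theta}_n, 0) \le 1$ and the maximum in $\Lambda_n(\hat{\theta}_n)$ is attained in $\mathcal B := \{d(0, \cdot) \le D\}$.
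We work on this event.

Let
\[ R_n(\gamma) := \ell_n(\gamma) - \ell_n(\hat{\theta}_n) + n \, b(d(\hat{\theta}_n, \gamma)). \]
This function and its gradient vanish at $\hat{\theta}_n$.
We have $E[\ell_n(\gamma)] = -n \, b(d(0, \gamma))$, and each partial derivative of $\ell_n$ has variance $O(n)$ uniformly on compact sets.
By the Sobolev embedding, the Hessian of $\ell_n + n \, b(d(0, \cdot))$ is $O_P(\sqrt{n})$ uniformly on $\mathcal B$.
Since $b(d(\tau, \gamma)) = K(P_{\tau}|P_{\gamma})$ is smooth in $(\tau, \gamma)$, the same holds for the Hessian of $R_n$.
Hence there is $\xi_n = O_P(1)$ such that
\[ |R_n(\gamma)| \le \xi_n \sqrt{n} \, d(\hat{\theta}_n, \gamma)^2, \ \ \gamma \in \mathcal B. \]
By Lemma \ref{C-prop} (iii), $b(s) - C(s) \ge c s^4$ on $[0, D+1]$.
Therefore
\[ \Lambda_n(\hat{\theta}_n) - \ell_n(\hat{\theta}_n) \le \sup_{s \ge 0} \left( \xi_n \sqrt{n} \, s^2 - c \, n s^4 \right) = O_P(1). \]

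Let $\delta_n := d(T_n, \hat{\theta}_n)$ and $s := n^{-1/4}$.
Extend the geodesic from $T_n$ to $\hat{\theta}_n$ by the length $s$, and use its endpoint as $\gamma$ in $\Lambda_n(T_n)$.
By the convexity of $C$ and Lemma \ref{C-prop} (iii),
\[ \Lambda_n(T_n) - \ell_n(\hat{\theta}_n) \ge -\xi_n - n \, b(s) + (n-3) \, C(s + \delta_n) \ge (n-3) \, C^{\prime}(s) \, \delta_n - O_P(1). \]
Since $\Lambda_n(T_n) \le \Lambda_n(\hat{\theta}_n)$ and $C^{\prime}(s) \ge c \, n^{-1/4}$, we conclude that $\delta_n = O_P(n^{-3/4})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{LDP}]
Let $(W_n, J)$ be $(T_n, C)$ or $(\hat{\theta}_n, I)$.
In each case $J$ is continuous, strictly increasing and unbounded, with $J(0) = 0$.
The upper bound for closed sets follows directly from Theorems \ref{main} and \ref{MLE}.

By equivariance, the direction of $W_n$ seen from $\theta$ is uniform and independent of $d(W_n, \theta)$.
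Let $r = d(\gamma, \theta) > 0$.
A neighborhood of $\gamma$ contains all points whose direction lies in some open set and whose distance from $\theta$ lies in some interval $(r, r^{\prime}]$.
Since $J(r^{\prime}) > J(r)$, its probability is at least $e^{-n(J(r) + o(1))}$.
A neighborhood of $\theta$ has probability tending to one.
This gives the lower bound for open sets.
\end{proof}

\subsection{Proof of the statement in Section 5}

\begin{proof}[Proof of Theorem \ref{Euclid}]
Consider the geodesic ray from $\theta$ which goes vertically upward in the Cauchy case, and through the origin in the circular case.
If $\theta = 0$ in the circular case, any ray will do.
In the disc, the counterpart of \eqref{dist-H} is
\[ \cosh d(\theta, \gamma) = 1 + \frac{2 |\theta - \gamma|^2}{(1 - |\theta|^2)(1 - |\gamma|^2)}. \]
By these two formulas, among the points at a given Euclidean distance from $\theta$, the point on the ray is closest in $d$.
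Both distances increase along the ray.
Hence the infimum of $d(\theta, \gamma)$ over $\{|\gamma - \theta| > \epsilon\}$, and also over $\{|\gamma - \theta| \ge \epsilon\}$, is the number $r > 0$ with $\cosh r = \kappa$.
By Corollary \ref{LDP}, the limits for $T_n$ and $\hat{\theta}_n$ are $C(r)$ and $I(r)$.
The first two statements now follow from \eqref{AGM} and Theorem \ref{MLE}.

Let $(W_n)_n$ be equivariant, and let $r^{\prime} > r$.
In the compactified hyperbolic plane, the part of the ray at distance at least $r^{\prime}$ from $\theta$ is compact, and is disjoint from the closure of $\{|\gamma - \theta| \le \epsilon\}$.
So the same is true for all rays in an open set of directions.
The direction of $W_n$ is uniform and independent of its distance, and hence
\[ P_{\theta}\bigl(|W_n - \theta| > \epsilon\bigr) \ge c \, P_{\theta}\bigl(d(W_n, \theta) > r^{\prime}\bigr). \]
The last probability does not depend on $\theta$.
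Apply Proposition \ref{two-point} (i), and let $r^{\prime} \downarrow r$.
\end{proof}

\appendix
\section{A log-concave family with no estimator optimal at every radius}

We show that Theorem \ref{main} is not a consequence of symmetry, smoothness and concavity of the log-likelihood.
In this appendix, $P_{\theta}$ has the density $q(x - \theta)$ on $\mathbb R$, where $q(x)$ is proportional to $\exp(-(x^2 + \cos x)/2)$.
This density is even and strictly log-concave.
The two-point bound is
\begin{align*}
\widetilde{C}(r) &:= -\log \int \sqrt{q(x+r) \, q(x-r)} \, dx \\
&= \frac{r^2}{2} - \log \int e^{-(x^2 + \cos r \cos x)/2} \, dx + \textup{const}.
\end{align*}
For each fixed $r$, some estimator has the rate $\widetilde{C}(r)$ at every $\theta$ (\cite[Lemma 5]{Hayashi2006}).
We claim that no estimator does so for all $r$.

Let $Q$ have a density proportional to $e^{-\psi}$, where $\psi(x) := (x^2 - \cos x)/2$, and let $s^2$ be its variance.
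Direct computation gives $dQ/dP_{\mp \pi} = e^{\widetilde{C}(\pi) \pm \pi x}$, $\widetilde{C}^{\prime}(\pi) = \pi$, and
\[ \widetilde{C}^{\prime\prime}(\pi) = \int \psi^{\prime\prime} \, dQ = \int (\psi^{\prime})^2 \, dQ > \frac{1}{s^2}. \]
The last step is the Cauchy-Schwarz inequality applied to $\int x \psi^{\prime} \, dQ = 1$.
It is strict because $\psi^{\prime}$ is not linear.

Let $Q^{\delta}$ be the exponential tilt of $Q$ with mean $\delta$.
For small $\delta > 0$,
\[ K(Q^{\delta} | P_{\mp \pi}) = \widetilde{C}(\pi) \pm \pi \delta + \frac{\delta^2}{2 s^2} + o(\delta^2) < \widetilde{C}(\pi \pm \delta). \]
So there are $r_1, r_2 > 0$ with $r_1 + r_2 < 2\pi$ such that $K(Q^{\delta} | P_{-\pi}) < \widetilde{C}(r_1)$ and $K(Q^{\delta} | P_{\pi}) < \widetilde{C}(r_2)$.
Suppose that an estimator attains $\widetilde{C}$ at both radii.
By \eqref{change}, under $Q^{\delta}$ it lies within $r_1$ of $-\pi$ and within $r_2$ of $\pi$ with probability tending to one.
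This is impossible.

\end{document}
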